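\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,algorithm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\bigO}{\mathcal{O}}
\newcommand{\NP}{\mathcal{NP}}
\newcommand{\Cs}{\sum C_j}
\newcommand{\Cmax}{C_{\max}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dev}{dev}

\begin{document}
\title{A 2.61-approximation algorithm for general coupled task scheduling minimizing the sum of completion times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the total completion time of coupled tasks with exact delays on one machine. Constant approximation factors were known only under restrictions on the task lengths or the delays. For the unrestricted problem and every $\varepsilon>0$, we give a deterministic polynomial-time algorithm with factor $1+\ln 5+\varepsilon$, and hence one with factor $2.61$. This is below the factor $3$ known for fixed task lengths and for a fixed delay. We also show that the problem has no polynomial-time approximation scheme unless $\mathcal P=\NP$. These results answer the two open questions of Fischer and Gy\"orgyi. Along the way, we improve the factor for the makespan from $3.5$ to $3$, and we approximate both objectives simultaneously within $5.61$.
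\end{abstract}

\section{Introduction}\label{sec:intro}

The coupled task problem (CTP) goes back to Shapiro~\cite{shapiro}. It models devices such as a radar, which sends a pulse, is free for a known time, and must then be ready for the echo. Most research on it concerns the makespan. Fischer and Gy\"orgyi~\cite{fg} gave the first approximation algorithms for the sum of completion times, each for a restricted class of jobs. They asked whether a constant factor is possible in general, and whether any inapproximability result holds. We answer both questions affirmatively.

An instance consists of jobs $\J=\{1,\dots,n\}$. Job $j$ has a first task of length $a_j$, a second task of length $b_j$, and a delay $L_j$, where $a_j,b_j\ge1$ and $L_j\ge0$ are integers. We write $p_j=a_j+b_j$. If the job starts at $S_j\ge0$, it occupies the machine during $[S_j,S_j+a_j)$ and $[S_j+a_j+L_j,C_j)$, where $C_j=S_j+p_j+L_j$. In a schedule, all these intervals must be disjoint. A partial schedule is a schedule of a subset of the jobs. The \emph{cost} of a schedule is $\Cs$, and $\OPT(\J)$ is the minimum cost. In three-field notation the problem is $1|(a_j,L_j,b_j)|\Cs$; a parameter written without a subscript is the same for all jobs.

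Our main result is Theorem~\ref{thm:main}: the general problem can be approximated within $\rho+\varepsilon$, where
\[
\rho=1+\ln5=2.6094\ldots
\]
Table~\ref{tab:overview} compares this and our other results with earlier work. The factors $2$ and $1.5$ that~\cite{fg} obtains for narrower classes are not improved here. The running time of the main algorithm is polynomial for fixed $\varepsilon$, but its constants are very large. The factors $3$ and $16$ in the table need only $\bigO(n\log n)$ time.

\begin{table}[h]
\centering\small
\begin{tabular}{l|l|l|l}
Objective & Jobs & Earlier factor & This paper\\ \hline
$\Cs$ & general & no constant & $2.61$ (Thm.~\ref{thm:main})\\
 & & & no PTAS (Thm.~\ref{thm:hard})\\
$\Cs$ & $a_j=a$, or $b_j=b$, or $a_j=b_j$ & no constant & $2.61$\\
$\Cs$ & $(a,L_j,b)$ or $(a_j,L,b_j)$ & $3$ \cite{fg} & $2.61$\\
$\sum w_jC_j$ & general & no constant & $16$ (Thm.~\ref{thm:weighted})\\
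$\Cmax$ & general & $3.5$ \cite{ak} & $3$ (Thm.~\ref{thm:makespan})\\
$(\Cmax,\Cs)$ & general & no constant & $5.61$ (Thm.~\ref{thm:bi})
\end{tabular}
\caption{Overview of the results.}\label{tab:overview}
\end{table}

The main algorithm starts from a simple fact: many copies of one job can be run periodically with little waste, apart from one delay at the start. We describe a random schedule made of a few such runs, in which every job is used once in expectation. We then realize all outcomes of this experiment at once, by sharing the time axis among them in proportion to their probabilities. The difficulty is that both tasks of a job must land in the same share. We make the shares almost invariant under the delays that occur often, and we place the remaining jobs by hypergraph matching.

Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:complex} contains the hardness result and Section~\ref{sec:approx} the algorithms. Section~\ref{sec:bi} treats the two objectives together, and Section~\ref{sec:concl} lists open problems.

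\section{Literature review}\label{sec:lit}

Orman and Potts~\cite{op} classified the complexity of many makespan variants; see Khatami et al.~\cite{survey} for a survey. Ageev and Kononov~\cite{ak} gave a $3.5$-approximation for the general makespan problem and showed that a factor $2-\varepsilon$ would imply $\mathcal P=\NP$. Better factors are known for special cases, such as unit tasks~\cite{ab} and equal delays~\cite{ai}. We know of no earlier improvement for the general case.

For the sum of completion times, Chen and Zhang~\cite{cz} settled the complexity of most variants, and Kubiak~\cite{kubiak} proved strong $\NP$-hardness for unit tasks. The work closest to ours is that of Fischer and Gy\"orgyi~\cite{fg}. They obtain the factor $3$ for $(a,L_j,b)$ and for $(a_j,L,b_j)$. They obtain $2$ or $1.5$ for subclasses of these, and for jobs whose delay equals the length of a prescribed one of their tasks. Their algorithms follow one sorted order of the jobs, and they name the lack of such an order as the obstacle in general. More recent papers treat maximum lateness~\cite{kubiak26} and computational methods for the makespan~\cite{bm}.

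We use several ideas from elsewhere. Geometric grouping for min-sum objectives, and its random shifting, appear in Hall et al.~\cite{hssw} and Chakrabarti et al.~\cite{cpsssw}. Scheduling the last few jobs by enumeration appears in Afrati et al.~\cite{afrati}. Our matching lemma is a known consequence of R\"odl's nibble method~\cite{rodl}. Further sources are credited where they are used.

\section{Complexity results}\label{sec:complex}

An instance of \textsc{3-Dimensional Matching} consists of disjoint sets $X,Y,Z$ of size $q$ and a set of $m$ triples from $X\times Y\times Z$. A matching is a set of disjoint triples.

\begin{proposition}[Petrank~\cite{petrank}]\label{prop:petrank}
There are constants $d$ and $\varepsilon_0>0$ such that, for instances in which every element lies in at most $d$ triples, it is $\NP$-hard to distinguish those with a matching of size $q$ from those with no matching larger than $(1-\varepsilon_0)q$.
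\end{proposition}

\begin{theorem}\label{thm:hard}
There is a constant $c>1$ such that approximating $1|(a_j,L_j,b_j)|\Cs$ within $c$ is $\NP$-hard. This holds even if $a_j+b_j$ is the same for all jobs and there are only six different delays.
\end{theorem}

\begin{proof}
Take an instance as in Proposition~\ref{prop:petrank}. We may assume that $q$ is large and that every element lies in a triple, so $q\le m\le dq$.

We first construct $4m$ items, following the reduction to \textsc{4-Partition} in Garey and Johnson~\cite{gj}. Assign distinct powers of ten $e_z$ to the elements $z\in X\cup Y\cup Z$, and take one further power $e_*$. An element $z$ gets one item of value $e_z$ for each triple containing it. One of these items is \emph{marked}. Its value is raised by $e_*$ if $z\in X\cup Y$, and lowered by $2e_*$ if $z\in Z$. A triple $(x,y,z)$ gets one item of value $-e_x-e_y-e_z$. Items have \emph{kind} $1,2,3$ or $4$ according to whether they come from $X$, $Y$, $Z$ or a triple.

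In a sum of four items, each power of ten has a coefficient of absolute value at most $8$. So the sum is zero only if all coefficients vanish. Hence a zero-sum quadruple consists of a triple item and one item of each of its three elements, and either all three are marked or none is.

Let $M$ be ten times the largest absolute value of an item. We create $n=6m$ jobs, each with $p_j=20M$:
\begin{itemize}
\item an \emph{item job} $(9M+\xi,\,20rM,\,11M-\xi)$ for each item of value $\xi$ and kind $r$;
\item $m$ \emph{left jobs} $(10M,36M,10M)$ and $m$ \emph{right jobs} $(10M,44M,10M)$.
\end{itemize}

Suppose there is a matching of size $q$. Giving the marked items to its triples, we partition the items into $m$ zero-sum quadruples. For each quadruple, take a left and a right job. Run the first task of the left job, the first tasks of kinds $4,3,2,1$, and the second task of the left job. Continue with the first task of the right job, the second tasks of kinds $1,2,3,4$, and the second task of the right job. All six delays are met without idle time. When these blocks are concatenated, the $k$th completion time is at most $20M(k+5)$. Thus
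\begin{equation}\label{eq:yes}
\OPT\le 10Mn(n+1)+100Mn.
\end{equation}

Now suppose that no matching is larger than $(1-\varepsilon_0)q$, and consider any schedule. Call a left or right job \emph{tight} if its delay contains less than $M/2$ idle time, and \emph{loose} otherwise. Let $u$ be the number of loose jobs.

Every task is within $M/10$ of its nominal length $9M$, $10M$ or $11M$. So the delay of a tight job contains at most four tasks. Their total nominal length differs from the delay by less than $M$, and therefore equals it. It follows that a tight left job encloses exactly four first tasks of item jobs, and a tight right job encloses exactly four second tasks of item jobs. In particular, the intervals $[S_j,C_j)$ of the tight jobs are disjoint.

If $u'$ right jobs are loose, only $4u'$ item jobs have a second task that is not enclosed by a tight right job. So at least $m-4u$ tight left jobs enclose the first tasks of four item jobs whose second tasks are all enclosed by tight right jobs. These four second tasks lie in the same right job. Otherwise one of the four delays would contain a task of the left job, the whole interval of one right job, and a task of another, a total of $84M>80M$. The left job now shows that the four values have sum at most $0$, and the right job shows that the sum is at least $0$.

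We have found $m-4u$ disjoint zero-sum quadruples. They miss at most $4u$ items of kind $1$, so at least $q-4u$ of them contain marked items. The triples of these form a matching. Hence $u\ge\varepsilon_0q/4\ge\varepsilon_0n/(24d)$.

A time point lies in the delays of at most five left or right jobs, because their second tasks have length $10M$ and start within the next $44M$. So there is at least $iM/10$ idle time before the $i$th completion of a loose job. The $k$th completion time overall is at least $20Mk$ plus the preceding idle time. Therefore
\[
\OPT\ge10Mn(n+1)+Mu^2/20.
\]
Since $u=\Omega(n)$, this exceeds the bound in \eqref{eq:yes} by a constant factor for large $n$.
\end{proof}

\section{Approximation results}\label{sec:approx}

We begin with a lower bound and a simple block algorithm. After two probabilistic lemmas, Section~\ref{sec:core} schedules almost all jobs of a large instance with a small additive error. Section~\ref{sec:general} deduces the main theorem. We allow rational starting times; as the data are integers, rounding all starting times down preserves feasibility.

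\subsection{Lower bounds on the optimum}

Let $\Lambda(\J)=\max\{\sum_jp_j,\ \max_jL_j\}$. This is a lower bound on the makespan. We call numbers $x_j\ge0$ \emph{targets} for $\J$ if
\begin{equation}\label{eq:targets}
L_j\le x_j\quad\text{for all }j,\qquad\text{and}\qquad\sum_{j:\,x_j\le t}p_j\le t\quad\text{for all }t\ge0.
\end{equation}
Targets for $\J$ are also targets for every subset $\J'$, and $\Lambda(\J')\le\max_{j\in\J'}x_j$.

\begin{lemma}\label{lem:targets}
For every $\eta>0$, targets with $\sum_jx_j\le(1+\eta)\OPT(\J)$ and $\max_jx_j\le\Lambda(\J)$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
For an order of the jobs, let $P_j$ be the sum of $p_i$ over $j$ and its predecessors. The numbers $x_j=\max\{P_j,L_j\}$ are targets, and they are at most $\Lambda(\J)$. For the order of completion in an optimal schedule we have $x_j\le C_j$. Moreover, $\sum_jx_j=\sum_jL_j+\sum_j\max\{P_j-L_j,0\}$. The last sum is the total tardiness of ordinary jobs with lengths $p_j$ and due dates $L_j$ on one machine. Lawler~\cite{lawler} minimizes total tardiness within $1+\eta$ in time polynomial in the input size and $1/\eta$.
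\end{proof}

\subsection{CTP scheduled in blocks}

Blocks of jobs with similar delays were used by Ageev and Kononov~\cite{ak}. For equal delays, Fischer and Gy\"orgyi~\cite{fg}, building on~\cite{ai}, charge the delay of each block to a disjoint set of tasks. Algorithm~\ref{alg:blocks} makes such a charge work for arbitrary jobs. It spaces the starting times by $p_j$ and forms the blocks from the largest delay downwards.

\begin{algorithm}[h]
\caption{}\label{alg:blocks}
\textbf{Input}: a set of $n$ jobs

\textbf{Output}: a schedule of these jobs
\begin{enumerate}
\item Index the jobs so that $L_1\le\dots\le L_n$. For $f<g$, write $\ell(f,g)=b_f+\sum_{f<i<g}p_i+a_g$. Set $g:=n$.
\item While $g\ge1$:
\begin{enumerate}[i)]
\item Set $f:=g$. While $f>1$ and $L_{f-1}\ge\ell(f-1,g)$, decrease $f$ by one.
\item Start $f$ at the end of the current schedule, and set $S_{j+1}:=S_j+p_j$ for $f\le j<g$. The jobs $f,\dots,g$ form a \emph{block}.
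\item Set $g:=f-1$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:makespan}
In $\bigO(n\log n)$ time, Algorithm~\ref{alg:blocks} finds a schedule of makespan at most $2\sum_jp_j+\max_jL_j\le3\Lambda(\J)$. In particular, it is a $3$-approximation for $1|(a_j,L_j,b_j)|\Cmax$.
\end{theorem}

\begin{proof}
With prefix sums, everything after sorting takes linear time. Consider a block $f,\dots,g$. Its first tasks are disjoint. Its second tasks are disjoint and in index order, since $C_j=S_{j+1}+L_j\le S_{j+1}+a_{j+1}+L_{j+1}$. If $f<g$, the inequality $L_f\ge\ell(f,g)$ says that the first task of $g$ ends by the start of the second task of $f$. So the block is feasible, and its length is $p_f+\dots+p_g+L_g$.

Let $n=g_1>g_2>\cdots$ be the last jobs of the blocks. The stopping rule gives $L_{g_{k+1}}<\ell(g_{k+1},g_k)$, and no task is counted in two of these bounds. Hence $\sum_kL_{g_k}\le L_n+\sum_jp_j$.
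\end{proof}

Geometric grouping now gives a first constant factor, even with weights.

\begin{theorem}\label{thm:weighted}
The problem $1|(a_j,L_j,b_j)|\sum w_jC_j$ with weights $w_j\ge0$ has a $16$-approximation that runs in $\bigO(n\log n)$ time.
\end{theorem}

\begin{proof}
Take the targets $x_j=\max\{P_j,L_j\}$ for the order of non-increasing $w_j/p_j$. This order minimizes $\sum w_jP_j$~\cite{smith}. So $\sum w_jP_j$ and $\sum w_jL_j$ are both lower bounds, and $\sum w_jx_j$ is at most twice the optimum. Apply Algorithm~\ref{alg:blocks} to each group $\{j:2^{k-1}<x_j\le2^k\}$, and concatenate the results by increasing $k$. By \eqref{eq:targets} and Theorem~\ref{thm:makespan}, a job $j$ in group $k$ ends by $2\cdot2^k+\sum_{i\le k}2^i<8x_j$.
\end{proof}

\subsection{Two probabilistic tools}

For a random variable $Y$ and $\tau>0$, put $\dev_\tau(Y)=\tau+(Y-\E Y)^2/\tau$. Then
\begin{equation}\label{eq:dev}
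|Y-\E Y|\le\dev_\tau(Y)\qquad\text{and}\qquad\E\dev_\tau(Y)=\tau+\Var(Y)/\tau.
\end{equation}
This quadratic bound lets us derandomize by conditional expectations.

The first lemma labels the integers at random, so that the labels are almost invariant under a few prescribed shifts but have little dependence otherwise. It combines the standard construction of F\o lner sets from polynomial growth with min-wise sampling~\cite{broder}.

\begin{lemma}\label{lem:labels}
Let $D\subset\mathbb Z$ be finite with $0\in D$, let $1/\delta$ be a positive integer, and let $\nu$ be a distribution on a finite set of labels. There are a set $F'\subset\mathbb Z$, of size bounded in terms of $|D|$ and $\delta$, and a random labelling of $\mathbb Z$ with the following properties.
\begin{enumerate}[(i)]
\item Each integer $t$ has label $\ell$ with probability $\nu(\ell)$. With probability at least $(1-2\delta)\nu(\ell)$, all elements of $t+D$ have label $\ell$.
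\item There are independent variables $(\chi_u)_{u\in\mathbb Z}$ such that the labels on $t+D$ depend only on the $\chi_u$ with $u\in t+F'$. The number of values of $\chi_u$ is bounded in terms of $|D|$, $\delta$ and the number of labels.
\end{enumerate}
\end{lemma}

\begin{proof}
The $k$-fold sumset $F_k=D+\dots+D$ has at most $(k+1)^{|D|}$ elements. So $|F_{k+1}|\le(1+\delta/|D|)|F_k|$ for some $k$ bounded in terms of $|D|$ and $\delta$. Put $F=F_k$ and $F'=F+D$.

Let $\chi_u$ consist of a uniform priority in $\{1,\dots,|F'|^2/\delta\}$ and an independent sample from $\nu$. Label $t$ with the sample of the element of least priority in $t+F$, taking the leftmost one in case of a tie. This gives (ii) and the first part of (i).

With probability at least $1-\delta$, the priorities on $t+F'$ are distinct. Given this, their minimum lies at a uniformly random element of $t+F'$. For $d\in D$, the set $t+d+F$ misses at most $\delta|F'|/|D|$ elements of $t+F'$. So the minimum lies in all these sets with conditional probability at least $1-\delta$. In that case all of $t+D$ receive the same sample, which is independent of the priorities.
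\end{proof}

The second lemma is a fractional form of the Frankl--R\"odl--Pippenger theorem, as in Kahn~\cite{kahn}. The nibble was derandomized by Grable~\cite{grable}. We include a proof of the exact form needed. In a hypergraph with positive rational edge weights $w_e$, let $W$ be the total weight. The \emph{load} of a vertex or a pair of vertices is the total weight of the edges containing it, and $w(u)$ denotes the load of vertex $u$. Put
\[
\Phi(w)=W-\sum_u\max\{w(u)-1,0\}.
\]

\begin{lemma}\label{lem:nibble}
For every $\tau>0$ there are $\gamma(\tau)>0$ and a deterministic polynomial-time algorithm as follows. Given a weighted $3$-uniform hypergraph on $N$ vertices in which every pair has load at most $\gamma(\tau)$, it finds a matching of size at least $\Phi(w)-\tau N$.
\end{lemma}

\begin{proof}
Reducing weights at overloaded vertices makes all vertex loads at most $1$ and leaves total weight at least $\Phi(w)$. We do this before each of the following rounds. So assume $w(u)\le1$ for all $u$, and thus $W\le N/3$. Let $\theta\le1/6$, and suppose that pair loads are at most $\theta^4$.

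For one round, add each singleton $\{u\}$ with weight $1-w(u)$. Mark each edge and singleton independently, with probability $\theta$ times its weight. Let $\mathcal M$ consist of the marked edges that meet no other marked edge. Call a vertex set \emph{free} if it meets nothing marked. The next round uses the free edges, with weights $w'_e=(1+2\theta)w_e$. By the union bound,
\[
\E|\mathcal M|\ge\theta(1-3\theta)W,\qquad\E W'\ge(1+2\theta)(1-3\theta)W.
\]

The new load $w'(u)$ is at most
\[
Y_u=(1+2\theta)\sum_{e\ni u}w_e\,\mathbf 1[e\setminus\{u\}\text{ is free}].
\]
A pair is free with probability at most $\exp(-\theta(2-\theta^4))\le1-2\theta+3\theta^2$. Hence $\E Y_u\le1-\theta^2+6\theta^3\le1$.

Fix an edge $e\ni u$. The edges $f\ni u$ that share a second vertex with $e$ have total weight at most $2\theta^4$. For any other $f\ni u$, the edges meeting both $e\setminus\{u\}$ and $f\setminus\{u\}$ have total weight at most $4\theta^4$. The covariance of the two indicators is at most the probability that one of these edges is marked, hence at most $4\theta^5$. Therefore $\Var Y_u\le(1+2\theta)^2(2\theta^4+4\theta^5)\le5\theta^4$.

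By \eqref{eq:dev}, for any $c\in[0,1]$,
\[
|\mathcal M|+c\,\Phi(w')\ \ge\ |\mathcal M|+c\Bigl(W'-\sum_u\dev_{\theta^2}(Y_u)\Bigr),
\]
and the right side has expectation at least $(\theta+c(1-\theta))W-9\theta^2N$. It is a linear combination of polynomially many events, each prescribing some of the marks. So conditional expectations find an outcome that attains this value.

Use $c=1-(1-\theta)^{r-1}$ when $r$ rounds remain. By induction, $r$ rounds give a matching of size at least $(1-(1-\theta)^r)W-9r\theta^2N$, provided the initial pair loads are at most $\gamma=\theta^4(1+2\theta)^{-r}$. With $\theta=h^{-2}$ and $r=h^3$, the loss is at most $(e^{-h}+9/h)N$. This is at most $\tau N$ for a large integer $h$.
\end{proof}

\subsection{CTP with many jobs}\label{sec:core}

\begin{lemma}\label{lem:core}
For every $\zeta>0$ there are $n_0$ and a deterministic polynomial-time algorithm as follows. Given $n\ge n_0$ jobs with targets $x_j\le T$, it finds a partial schedule that omits at most $\zeta n$ jobs and has cost at most $\rho\sum_jx_j+\zeta nT$.
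\end{lemma}

\begin{proof}
Let $1/\delta\ge10$ be an integer. We omit $\bigO(\delta)n$ jobs and reach cost $\rho\sum_jx_j+\bigO(\delta)nT$, with absolute constants in the $\bigO$-notation. A small $\delta$ then proves the lemma. Throughout, $n$ is the original number of jobs and is large in terms of $\delta$. Rescale time so that $T=n/\delta$. An error of $\bigO(n)=\bigO(\delta T)$ per job is then affordable.

\medskip\noindent\emph{Step 1: rounding.}
Since $\sum_jp_j\le T$, at most $\delta n$ jobs have $p_j>\delta^{-2}$. Omit them. Replace every other job by $(\lceil a_j\rceil,\lfloor L_j\rfloor,\lceil b_j\rceil+1)$. If the old and new first tasks end together, each old task lies inside the new one. So it suffices to schedule the new jobs, for which we keep the old notation. Their data are integers, and $p_j\le K:=\delta^{-2}+3$.

Raise each $x_j$ by $3n$ and round it up to a multiple of $n$. As each $p_j$ grew by at most $3$, these numbers are again targets. Each has grown by at most $4n$ and is at most $2T$.

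\medskip\noindent\emph{Step 2: frequent and rare delays.}
In Step~6 we specify, for every $\alpha\in(0,1]$, a number $\beta(\alpha)\in(0,\alpha)$ that depends only on $\alpha$ and $\delta$. Put $\alpha_0=1$ and $\alpha_{k+1}=\beta(\alpha_k)$. The multiplicity of a delay is the number of jobs that have it. For some $k<1/\delta$, at most $\delta n$ jobs have a delay with multiplicity in $[\alpha_{k+1}n,\alpha_kn)$. Omit these jobs, and put $\alpha=\alpha_k$ and $\beta=\alpha_{k+1}$.

Each remaining delay is either \emph{frequent}, with multiplicity at least $\alpha n$, or \emph{rare}, with multiplicity below $\beta n$. At most $1/\alpha$ delays are frequent. Below, \emph{bounded} means bounded in terms of $\delta$ and $\alpha$, independently of $\beta$ and $n$. Since $\alpha$ and $\beta$ come from a finite list determined by $\delta$, we may take $n$ large in terms of both.

Put two jobs in the same \emph{class} if they agree in $a_j$, $b_j$ and $x_j$, and either have the same frequent delay or have rare delays in the same interval $[k\delta^3T,(k+1)\delta^3T)$, $k\in\mathbb Z$. The number of classes is at most a bounded number $\kappa$.

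\medskip\noindent\emph{Step 3: batches.}
Fix a rational $v\in(\ln5,\ln5+\delta]$, so that $3/2<v<2$. Fix a bounded integer $Q\ge6\kappa/\delta^2$ with $(1+v/Q)^Q\ge5$, and let $y_i=n(1+v/Q)^i$ for $i\ge0$.

On an auxiliary axis, lay intervals of lengths $p_j$ end to end, starting at $y_0=n$. Do this class by class, in order of non-decreasing target. By \eqref{eq:targets}, the interval of job $j$ ends by $x_j+n\le3T$. Whenever the range $[y_i,y_{i+1}]$ is completely covered by one class, the jobs whose intervals lie inside it form the \emph{batch} $B_i$.

Omit all jobs outside the batches. Boundedly many of them straddle a point $y_i$. The others lie in at most $\kappa$ ranges in which a class ends. Each such range has length at most $6T/Q$, so they hold at most $6\kappa T/Q\le\delta n$ jobs in total.

The number of batches is bounded. Let $\bar p_i$ and $\bar x_i$ be the common values of $p_j$ and $x_j$ in $B_i$, and let $\bar L_i$ be its largest delay. Put $U_i=Q|B_i|\bar p_i$. Since $y_{i+1}-y_i=vy_i/Q$, we have $vy_i-2QK\le U_i\le vy_i$. For large $n$ this gives
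\begin{equation}\label{eq:U}
n\le U_i\le vy_i\le v(\bar x_i+n).
\end{equation}
Let $V_i$ be the least number of the form $(3/2)^kU_i$, with an integer $k\ge0$, that is at least $\bar L_i+2K$. Using $\bar L_i\le\bar x_i$, $2K\le n$ and $v>3/2$, we get
\begin{equation}\label{eq:V}
\bar L_i+2K\le V_i\le v(\bar x_i+n)\le6T.
\end{equation}

\medskip\noindent\emph{Step 4: a random plan.}
Choose a residue $r$ modulo $Q$ uniformly. For each batch $B_i$, toss an independent coin with success probability $U_i/V_i$. The batch is \emph{active} if $i\equiv r\pmod Q$ and its coin succeeds. Write $\mu(\omega)$ for the probability of an outcome $\omega$, and ignore outcomes of probability zero. Each ratio $U_i/V_i$ equals $1$ or lies in $[\delta/6,2/3]$. Hence $\mu(\omega)/K\ge\psi_0$ for all $\omega$, where $\psi_0>0$ depends only on $\delta$ and $\alpha$.

In outcome $\omega$, the active batches receive consecutive time \emph{windows} of lengths $2V_i$, starting at $0$, in order of increasing $i$. Let $s(\omega,i)$ be the start of the window of $B_i$. Given that $B_i$ is active, an earlier batch $B_{i'}$ with $i'\equiv i\pmod Q$ contributes expected length $2U_{i'}$. Other batches contribute nothing. By \eqref{eq:U},
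\begin{equation}\label{eq:start}
\E[s(\omega,i)\mid B_i\text{ is active}]\le2vy_i\sum_{k\ge1}5^{-k}\le\frac v2(\bar x_i+n).
\end{equation}

A \emph{piece} is a triple $(\omega,i,k)$ such that $B_i$ is active in $\omega$ and $k\in\{1,\dots,1/\delta\}$. For a given piece we write
\[
s=s(\omega,i),\quad\psi=\mu(\omega)/\bar p_i,\quad H=\lfloor\delta V_i\rfloor,\quad m=\lfloor\psi H\rfloor.
\]
Note that $\psi\ge\psi_0$ and $H\ge\delta n/2$. The batch $B_i$ is active with probability $U_i/(QV_i)=|B_i|\bar p_i/V_i$, so
\begin{equation}\label{eq:share}
\psi\delta V_i=|B_i|\cdot\delta\cdot\Pr[\omega\mid B_i\text{ is active}].
\end{equation}
Over the pieces of $B_i$, these numbers add up to $|B_i|$. We can therefore give each piece its own set $G$ of $m$ jobs of $B_i$. At most two jobs per piece are left over. We omit these boundedly many jobs.

\medskip\noindent\emph{Step 5: permitted starting times and their cost.}
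Fix a piece $(\omega,i,k)$, and write $p,L,V$ for $\bar p_i,\bar L_i,V_i$.

Suppose first that $B_i$ has a frequent delay, so that its jobs are identical. Put
\[
c=\lfloor L/p\rfloor+1,\qquad q=(L+p)/c,\qquad\lambda_i=q/p\in[1,1+1/c).
\]
The \emph{places} of the window are the times $s+hq$ for integers $0\le h<z:=\lfloor V/p\rfloor$. Cut time into periods $[s+hq,s+(h+1)q)$. A job started at place $h$ ends at $s+(h+c)q$. So its first task is at the beginning of period $h$, and its second task is at the end of period $h+c-1$. As $q\ge p$, jobs started at distinct places do not overlap.

By \eqref{eq:V} we have $z\ge c+1$, and hence
\[
2zc-(z-1+c)(c+1)=(c-1)(z-c-1)\ge0.
\]
Thus $(z-1+c)q\le2zp\le2V$, and all these jobs stay in the window. The jobs of the piece are permitted to start at the places with $(k-1)\delta V<(h+1)p\le k\delta V$. The number of such places differs from $\delta V/p$ by at most one.

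Suppose next that $B_i$ has rare delays. Put $\lambda_i=1$, and let $I$ be a set of $H$ consecutive integers in $[s+(k-1)\delta V,\,s+k\delta V)$. Job $j\in G$ is permitted to start at the times in
\[
I_j=\{t\in I:\ t+L_j\in I+L\}.
\]
By \eqref{eq:V}, it then stays in the window. Since $0\le L-L_j\le\delta^3T\le2\delta H$, we have $|I_j|\ge(1-2\delta)H$.

We now bound the cost of any partial schedule that uses only permitted starting times. A job of piece $(\omega,i,k)$ ends by $s+\lambda_ik\delta V_i+\bar L_i+K$. By \eqref{eq:V}, \eqref{eq:start} and \eqref{eq:share}, the batch $B_i$ costs at most
\begin{multline*}
|B_i|\Bigl(\frac v2(\bar x_i+n)+\lambda_i\frac{1+\delta}2V_i+\bar L_i+K\Bigr)\\
\le|B_i|\Bigl(\frac v2(1+\lambda_i)\bar x_i+\bar L_i+\bigO(\delta T)\Bigr).
\end{multline*}
If $\lambda_i\le1+\delta$, the last bracket is at most $(1+v)\bar x_i+\bigO(\delta T)$, because $\bar L_i\le\bar x_i$. Otherwise $c<1/\delta$, and so $\bar L_i<K/\delta\le n$. As $\lambda_i<2$, the bracket is then at most $\frac32v\bar x_i+\bigO(\delta T)$, and $\frac32v<1+v$. Since $1+v\le\rho+\delta$, the total cost is at most $\rho\sum_jx_j+\bigO(\delta)nT$.

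It remains to give permitted starting times to all but $\bigO(\delta)n$ jobs, without overlap.

\medskip\noindent\emph{Step 6: sharing the time axis.}
Apply Lemma~\ref{lem:labels} to
\[
D=\{0,\dots,K\}+\bigl(\{0\}\cup\{\text{frequent delays}\}\bigr).
\]
The labels are pairs $(\omega,\phi)$, where $\omega$ has distribution $\mu$ and $\phi$ is an independent uniform residue modulo $K!$. We regard the label of $t$ as a label of the \emph{cell} $[t,t+1)$, and we say that the cell \emph{belongs to} $\omega$.

Jobs of a piece $(\omega,i,k)$ will use only cells that belong to $\omega$. So jobs with different $\omega$ cannot overlap. Jobs with the same $\omega$ and different $i$ lie in disjoint windows. We therefore need to check overlaps only within one window of one outcome.

Let $\Gamma=F'-F'$. Its size is at most a bounded number $\Delta$. The labels on $t+D$ and on $t'+D$ depend on disjoint sets of variables unless $t-t'\in\Gamma$. We can now specify $\beta=\beta(\alpha)$. Choose it in $(0,\alpha)$ so that
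\begin{equation}\label{eq:beta}
\frac{2\Delta\beta}{\delta\psi_0^3}\le\min\bigl\{(\delta\psi_0)^2,\ \gamma(\delta\psi_0)\bigr\},
\end{equation}
with $\gamma$ from Lemma~\ref{lem:nibble}. All other quantities in \eqref{eq:beta} depend only on $\delta$ and $\alpha$, so the choice is not circular.

Omit the jobs whose delay is rare and lies in $\Gamma$. There are at most $\Delta\beta n\le\delta n$ of them. From now on, each piece has $|G|\le m$. For a given piece, put $\tau=\delta\psi$.

\medskip\noindent\emph{Step 7: pieces with a frequent delay.}
Call a permitted place $\sigma$ \emph{good} if all cells in $\lfloor\sigma\rfloor+D$ belong to $\omega$. These cells cover both tasks of a job started at $\sigma$. We start as many jobs of $G$ as possible at distinct good places. By Step~5, no overlap arises in the window.

Let $Y$ be the number of good places divided by $H$. By Lemma~\ref{lem:labels}, for large $n$,
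\[
H\,\E Y\ge(1-2\delta)\mu(\omega)(\delta V/p-1)\ge(1-3\delta)m.
\]
There are at most $2H$ permitted places, and they have distinct integer parts. Hence $\Var Y\le2\Delta/H\le\tau^2$ for large $n$. The number of jobs of $G$ left out is at most
\begin{equation}\label{eq:loss1}
3\delta m+H\dev_\tau(Y).
\end{equation}
By \eqref{eq:dev}, this has expectation at most $5\delta\psi H$.

\medskip\noindent\emph{Step 8: pieces with rare delays.}
Call an integer $t$ a \emph{frame} if the cells $t,\dots,t+p-1$ all have the same label $(\omega,\phi)$, where $\phi\equiv t\pmod p$. Distinct frames have disjoint cells, since two frames that share a cell are congruent modulo $p$. Let $X_t$ indicate that $t$ is a frame. Lemma~\ref{lem:labels} gives
\[
(1-2\delta)\psi\le\E X_t\le\psi.
\]

Form a $3$-partite hypergraph whose parts are $G$ and disjoint copies of $I$ and $I+L$. It has at most $3H$ vertices. For $j\in G$ and $t\in I_j$, include the edge $(j,t,t+L_j)$ with weight $1/(\psi^2H)$ if $t$ and $t+L_j$ are both frames.

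Starting $j$ at $t$ uses the first $a_j$ cells of frame $t$ and the last $b_j$ cells of frame $t+L_j$. All jobs of the batch have the same task lengths, so a matching yields jobs without overlap. Different pieces of the same window have disjoint sets $I$ and disjoint sets $I+L$, so their jobs do not overlap either.

The load of each vertex $u$ is at most $Y_u$, where
\[
Y_j=\sum_{t\in I_j}\frac{X_tX_{t+L_j}}{\psi^2H},\qquad
Y_t=\sum_{j\in G}\frac{X_{t+L_j}}{\psi^2H},\qquad
Y_{t'}=\sum_{j\in G}\frac{X_{t'-L_j}}{\psi^2H}
\]
for vertices $j$, $t$ and $t'$ of the three parts. For a job, the load equals $Y_j$.

Since $L_j\notin\Gamma$, the variables $X_t$ and $X_{t+L_j}$ are independent. Thus
\[
1-6\delta\le(1-2\delta)^3\le\E Y_j\le1.
\]
Two terms of $Y_j$ are independent unless their indices differ by an element of $\Gamma+\{-L_j,0,L_j\}$. So $\Var Y_j\le3\Delta/(\psi^4H)\le\tau^2$ for large $n$.

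For a vertex $u$ in one of the other two parts, $\E Y_u\le m/(\psi H)\le1$. The terms of $j$ and $j'$ are independent unless $L_j-L_{j'}\in\Gamma$. As the delays are rare, each $j$ has at most $\Delta\beta n$ such partners $j'$. By \eqref{eq:beta},
\[
\Var Y_u\le\frac{m\Delta\beta n}{\psi^4H^2}\le\frac{2\Delta\beta}{\delta\psi^3}\le\tau^2.
\]

A job and one frame determine an edge, and two frames determine the delay. So for $n\ge1/\beta$, every pair of vertices lies in at most $\beta n$ edges. Its load is at most $2\beta/(\delta\psi^2)\le\gamma(\delta\psi_0)$, again by \eqref{eq:beta}.

The total weight is $\sum_{j\in G}Y_j$, and the load of $u$ exceeds $1$ by at most $\dev_\tau(Y_u)$. Hence $\Phi(w)\ge(1-6\delta)|G|-2\sum_u\dev_\tau(Y_u)$. Lemma~\ref{lem:nibble}, with accuracy $\delta\psi_0\le\tau$, finds a matching that leaves out at most
\begin{equation}\label{eq:loss2}
6\delta m+3\tau H+2\sum_u\dev_\tau(Y_u)
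\end{equation}
jobs of $G$. By \eqref{eq:dev}, this has expectation at most $21\delta\psi H$.

\medskip\noindent\emph{Step 9: derandomization.}
Let $\Psi$ be the sum of the bounds \eqref{eq:loss1} and \eqref{eq:loss2} over all pieces. By \eqref{eq:share}, the numbers $\psi H$ add up to at most $n$. So $\E\Psi\le21\delta n$.

The boundedly many outcomes of Step~4 are enumerated, so only the labelling is random. Up to a constant term, $\Psi$ is a linear combination of polynomially many products of at most four indicators. By Lemma~\ref{lem:labels}(ii), each product depends on boundedly many variables $\chi_u$ of bounded range. We can thus compute conditional expectations of $\Psi$ in polynomial time. Fixing the relevant variables one at a time, we find a labelling with $\Psi\le21\delta n$. Steps~7 and~8 then produce the required partial schedule.
\end{proof}

\subsection{The general CTP}\label{sec:general}

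The additive error in Lemma~\ref{lem:core} is small if all targets are within a constant factor of $T$. Algorithm~\ref{alg:main} therefore splits the jobs into zones of comparable targets, after setting aside a few jobs with the largest targets.

Let $1/\eta$ be a positive integer. Put $r=\eta^{-2}$, $R=2^r$ and $\zeta=\eta^2/R$, and take $n_0$ from Lemma~\ref{lem:core}. Put $A=\max\{6n_0R,\,8R/\eta\}$, and choose $k_0$ with $\sum_{k=1}^{k_0}1/k\ge A/\eta$. All these numbers depend only on $\eta$.

\begin{algorithm}[h]
\caption{}\label{alg:main}
\textbf{Input}: a CTP instance $\J$

\textbf{Output}: a schedule of $\J$
\begin{enumerate}
\item If $n\le k_0$, return an optimal schedule. Otherwise compute targets $\hat x_j$ by Lemma~\ref{lem:targets}, and index the jobs so that $\hat x_1\ge\dots\ge\hat x_n$. Choose $k\le k_0$ minimizing $k\hat x_k$. Let $\J'=\{k,\dots,n\}$ and $\J''=\J\setminus\J'$.
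\item Compute new targets $x_j$ for $\J'$ by Lemma~\ref{lem:targets}.
\item An offset $o\in\{0,\dots,r-1\}$ splits $\J'$ into \emph{zones} $\{j:T/R<x_j\le T\}$, where $T=2^oR^i$ and $i\in\mathbb Z$. Let $T_j$ be the value of $T$ for the zone of $j$. Choose the offset minimizing $\sum_{j\in\J'}T_j$.
\item Schedule each nonempty zone separately:
\begin{enumerate}[i)]
\item If it has fewer than $n_0$ jobs, use Algorithm~\ref{alg:blocks}.
\item Otherwise apply Lemma~\ref{lem:core}, and remove the jobs that end after $T/\eta$. Schedule the removed and the omitted jobs by Algorithm~\ref{alg:blocks}, starting at $T/\eta$.
\end{enumerate}
\item Concatenate the zone schedules by increasing $T$, and append an optimal schedule of $\J''$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ and sufficiently small $\eta$, Algorithm~\ref{alg:main} is a deterministic polynomial-time $(1+\ln5+\varepsilon)$-approximation for $1|(a_j,L_j,b_j)|\Cs$. In particular, this problem has a $2.61$-approximation.
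\end{theorem}

\begin{proof}
An optimal schedule of at most $k_0$ jobs is found by trying all orders of their tasks and solving a linear program for each. The other steps are polynomial by the preceding results. The output is a concatenation of feasible schedules, so it is feasible.

Consider a zone $Z$ with upper end $T$, and let $X_Z=\sum_{j\in Z}x_j$. Algorithm~\ref{alg:blocks} schedules any subset of $Z$ within time $3T$. So in both cases the zone schedule has makespan at most $4T/\eta$. If $|Z|<n_0$, its cost is at most $3n_0T$. Otherwise, rescheduling a removed job multiplies its completion time by at most $1+3\eta$. Since $\zeta|Z|T\le\zeta RX_Z=\eta^2X_Z$, the cost is then at most
\[
(1+3\eta)\bigl(\rho X_Z+\zeta|Z|T\bigr)+\zeta|Z|\cdot\frac{4T}\eta\le(\rho+\bigO(\eta))X_Z.
\]

Next we bound the effect of concatenation. Let $X=\sum_{j\in\J'}x_j$. As the offset varies, $T_j/R$ takes $r$ distinct values, all of them powers of two below $x_j$. Their average is at most $2x_j/r$. So the chosen offset satisfies $\sum_jT_j/R\le2\eta^2X$. The earlier zones postpone job $j$ by at most $(4/\eta)\cdot2T_j/R$. This adds at most $16\eta X$ to the cost.

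By Lemma~\ref{lem:targets}, $\max_jx_j\le\Lambda(\J')\le\hat x_k$. So the values $T$ of the nonempty zones add up to at most $2R\hat x_k$. It follows that the schedule of $\J'$ has makespan at most $A\hat x_k$ and cost at most $(\rho+\bigO(\eta))X+A\hat x_k$. Each of the $k-1$ jobs of $\J''$ is postponed by at most $A\hat x_k$. As $X\le(1+\eta)\OPT(\J')$, the total cost is at most
\[
(\rho+\bigO(\eta))\OPT(\J')+\OPT(\J'')+Ak\hat x_k.
\]
Restricting an optimal schedule to the two sets shows that $\OPT(\J')+\OPT(\J'')\le\OPT(\J)$. By the choice of $k$,
\[
k\hat x_k\sum_{i=1}^{k_0}\frac1i\le\sum_{i=1}^{k_0}\hat x_i\le2\OPT(\J),
\]
and so $Ak\hat x_k\le2\eta\OPT(\J)$. The cost is therefore at most $(\rho+\bigO(\eta))\OPT(\J)$, with an absolute constant in the $\bigO$-notation.
\end{proof}

\section{Bi-objective approximation}\label{sec:bi}

A $(\rho_1,\rho_2)$-approximation returns one schedule that is within $\rho_1$ of the optimal makespan and within $\rho_2$ of the optimal cost. Using the truncation method of Stein and Wein~\cite{sw}, Fischer and Gy\"orgyi~\cite{fg} obtain $\rho_1=\rho_2=6.5$ for $(a,L_j,b)$ and $\rho_1=\rho_2=6$ for $(a_j,L,b_j)$. With our algorithms, the same method gives a smaller value for all instances.

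\begin{theorem}\label{thm:bi}
For every rational $\theta>0$, the general CTP has a polynomial-time $\bigl(\theta+3,\ 2.61(1+3/\theta)\bigr)$-approximation for $(\Cmax,\Cs)$. In particular, it has a $(5.61,5.61)$-approximation.
\end{theorem}

\begin{proof}
Take a $2.61$-approximate schedule from Theorem~\ref{thm:main}, and let $\Lambda=\Lambda(\J)$. Remove the jobs that end after $\theta\Lambda$, and schedule them from that time on by Algorithm~\ref{alg:blocks}. The makespan is at most $(\theta+3)\Lambda$, and no completion time grows by a factor of more than $1+3/\theta$. For the second claim, take $\theta=2.61$.
\end{proof}

\section{Conclusion}\label{sec:concl}

The sum of completion times of arbitrary coupled tasks can be approximated within $1+\ln5+\varepsilon$, but not arbitrarily well unless $\mathcal P=\NP$. The gap between these bounds is wide. Our plan reserves each window for one batch, so letting consecutive runs overlap may lower the factor. We do not know whether $2$ can be reached.

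For weighted jobs we obtain only the factor $16$, because the main algorithm postpones jobs according to their number. It would also be useful to have a fast algorithm with a factor close to $2.61$. Finally, Theorem~\ref{thm:hard} needs many different task lengths, so it leaves open whether $1|(1,L_j,1)|\Cs$ has an approximation scheme.

\begin{thebibliography}{99}\small
\bibitem{afrati} F.~Afrati et al. Approximation schemes for minimizing average weighted completion time with release dates. \emph{FOCS}, 1999.
\bibitem{ab} A.~A. Ageev and A.~E. Baburin. Approximation algorithms for UET scheduling problems with exact delays. \emph{Oper. Res. Lett.} 35, 2007.
\bibitem{ai} A.~A. Ageev and M.~Ivanov. Approximating coupled-task scheduling problems with equal exact delays. \emph{DOOR}, 2016.
\bibitem{ak} A.~A. Ageev and A.~V. Kononov. Approximation algorithms for scheduling problems with exact delays. \emph{WAOA 2006}, LNCS 4368, 2007.
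\bibitem{bm} V.~A. Barbosa and R.~A. Melo. Constraint programming model and biased random-key genetic algorithm for the single-machine coupled task scheduling problem with exact delays to minimize the makespan. arXiv:2512.23150, 2025.
\bibitem{broder} A.~Z. Broder. On the resemblance and containment of documents. \emph{Compression and Complexity of Sequences}, 1997.
\bibitem{cpsssw} S.~Chakrabarti, C.~A. Phillips, A.~S. Schulz, D.~B. Shmoys, C.~Stein and J.~Wein. Improved scheduling algorithms for minsum criteria. \emph{ICALP}, 1996.
\bibitem{cz} B.~Chen and X.~Zhang. Scheduling coupled tasks with exact delays for minimum total job completion time. \emph{J. Sched.} 24, 2021.
\bibitem{fg} D.~Fischer and P.~Gy\"orgyi. Approximation algorithms for coupled task scheduling minimizing the sum of completion times. arXiv:2207.00394, 2022.
\bibitem{gj} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.
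\bibitem{grable} D.~A. Grable. Nearly-perfect hypergraph packing is in NC. \emph{Inform. Process. Lett.} 60, 1996.
\bibitem{hssw} L.~A. Hall, A.~S. Schulz, D.~B. Shmoys and J.~Wein. Scheduling to minimize average completion time: off-line and on-line approximation algorithms. \emph{Math. Oper. Res.} 22, 1997.
\bibitem{kahn} J.~Kahn. A linear programming perspective on the Frankl--R\"odl--Pippenger theorem. \emph{Random Structures Algorithms} 8, 1996.
\bibitem{survey} M.~Khatami, A.~Salehipour and T.~C.~E. Cheng. Coupled task scheduling with exact delays: literature review and models. \emph{European J. Oper. Res.} 282, 2020.
\bibitem{kubiak} W.~Kubiak. A note on scheduling coupled tasks for minimum total completion time. \emph{Ann. Oper. Res.} 320, 2023.
\bibitem{kubiak26} W.~Kubiak. On scheduling coupled tasks with exact delays to minimize maximum lateness. arXiv:2602.20010, 2026.
\bibitem{lawler} E.~L. Lawler. A fully polynomial approximation scheme for the total tardiness problem. \emph{Oper. Res. Lett.} 1, 1982.
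\bibitem{op} A.~J. Orman and C.~N. Potts. On the complexity of coupled-task scheduling. \emph{Discrete Appl. Math.} 72, 1997.
\bibitem{petrank} E.~Petrank. The hardness of approximation: gap location. \emph{Comput. Complexity} 4, 1994.
\bibitem{rodl} V.~R\"odl. On a packing and covering problem. \emph{European J. Combin.} 6, 1985.
\bibitem{shapiro} R.~D. Shapiro. Scheduling coupled tasks. \emph{Naval Res. Logist. Quart.} 27, 1980.
\bibitem{smith} W.~E. Smith. Various optimizers for single-stage production. \emph{Naval Res. Logist. Quart.} 3, 1956.
\bibitem{sw} C.~Stein and J.~Wein. On the existence of schedules that are near-optimal for both makespan and total weighted completion time. \emph{Oper. Res. Lett.} 21, 1997.
\end{thebibliography}
\end{document}
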